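# A Sharp Threshold for Finding the Proxies of an Unobserved Protected Attribute

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a protected attribute is missing from a dataset, causal approaches to fairness must first locate its children, called proxies. Galhotra, Shanmugam, Sattigeri and Varshney showed that $O(n^2)$ conditional independence (CI) tests find all proxies among $n$ attributes. Their theorem requires a sample of complaints, degrees below $\alpha$, and more than $\alpha^2$ proxies that the auditor does not consult. We show that more than $\alpha$ proxies suffice, that only the in-degrees of non-proxies need to be bounded, and that no complaints are needed. The threshold is exact: with $\alpha$ proxies the task can be impossible, even with complaints. We compute the set that their argument finds, namely the proxies and their parents, with $\binom n2+2n\alpha^2$ tests. This is $O(n^2)$ whenever their theorem applies. A randomized version uses $O(n^2\log^2 n)$ tests for every $\alpha$, whereas deterministic algorithms need $\Omega(n^2/\alpha+n\alpha^2)$ for $\alpha\le n/3$. Finally, if all in-degrees are below $\alpha$, further tests leave at most $2\alpha-2$ false positives, and $2\alpha-3$ can be unavoidable.

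**Keywords:** causal fairness; proxy attributes; conditional independence testing

## 1. Introduction

Interventional fairness [2] allows a protected attribute to influence a prediction only through admissible attributes. If the protected attribute is not recorded, its children can be protected in its place [1, Lemma 1]. Galhotra et al. [1] locate these proxies by comparing the training data with records flagged by an auditor. Their main guarantee [1, Theorem 1] needs the number of proxies to be quadratic in the degree of the causal graph.

**Example 1.** *A lender records thousands of attributes, each with at most nine causal neighbors. The guarantee of [1] applies if at least 101 proxies play no part in the auditor's decisions. Ours applies with 11 proxies, or with two proxies that have nine other attributes as parents. It continues to apply if one attribute, such as age, has hundreds of children.*

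The quadratic requirement comes from conditioning on all remaining attributes, which makes any two parents of a common child dependent. We instead marginalize attributes in increasing order of Markov blanket size. This can create new hidden confounders, but we prove that each has a smaller blanket than the protected attribute.

**Contributions.**

1. We lower the required number of proxies from $\alpha^2+1$ to $\alpha+1$. We also remove the complaint set, the restriction on the auditor, and the bound on out-degrees (Theorem 1).
2. We extend the random graph guarantee from edge probability $o(n^{-1/2})$ to constant edge probability, for a growing number of proxies (Theorem 2).
3. We separate the proxies from their parents, up to $2\alpha-2$ attributes (Theorem 3).
4. We prove lower bounds on the threshold, the number of tests, and the number of false positives (Theorems 4 and 5).

## 2. Problem Setup

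We use the model of [1].

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $V$, $n$ | Observed attributes and their number |
| $S$ | Unobserved protected attribute |
| $Pa(X)$ | Parents of $X$ in $V$ |
| $V'$ | Proxies, that is, children of $S$ |
| $B$, $w$ | The blanket $V'\cup Pa(V')$ and its size |
| $D$, $D'$ | Training data and complaint set |
| $V_F$ | Attributes feeding the flag $F$, directly or through the classifier |

**Causal graph and tests.** The causal graph $G$ is an unknown DAG on $V\cup\{S\}$ in which $S$ is a root. Other hidden variables are treated in Remark 2. Admissible attributes are known in advance and play no role in the search.

A CI test takes two attributes $X,X'$, its *ends*, and a set $Z\subseteq V\setminus\{X,X'\}$. As in [1], tests are exact and faithfulness holds. A test on $D$ reports whether $Z$ d-separates the ends in $G$. A test on $D'$ reports whether $Z\cup\{S,F\}$ does so, after a sink $F$ with parents $V_F$ is added. Tests are on $D$ unless stated otherwise.

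We use the local Markov property and the graphoid axioms for d-separation [4]. The *family* of a node consists of the node and its parents. For $W\subseteq V$, let $An(W)$ consist of $W$ and its ancestors. The moral graph $G_W$ on $An(W)$ joins two nodes when they lie in the family of a node of $An(W)$. The moralization criterion [3] states that

$$X\perp X'\mid Z\iff Z\text{ separates }X\text{ from }X'\text{ in }G_{Z\cup\{X,X'\}}.\tag{1}$$

**Dependence graphs.** The graph $M(W)$ on $W$ joins $X$ and $X'$ when they are dependent given $W\setminus\{X,X'\}$. Write $N_W(X)$ for the neighbors of $X$ in it, and $N_W[X]=N_W(X)\cup\{X\}$. A node is *simplicial* if its neighbors form a clique. Two adjacent simplicial nodes have the same closed neighborhood. An attribute of $W$ is *terminal* if it has no proper descendant in $W$. Every nonempty $W$ has a terminal attribute.

**Blocks.** A *hidden component* of $W$ is a connected component of $G_W-W$. Its *boundary* is the set of its neighbors in $W$. A *block* of $W$ is either such a boundary or a family contained in $W$.

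**Hypotheses.** Let $\alpha$ be a positive integer. Theorem 1 of [1] assumes that

$$\text{every attribute has degree}<\alpha,\qquad |V'\setminus V_F|>\alpha^2.\tag{2}$$

We assume only that

$$\text{every attribute outside }V'\text{ has fewer than }\alpha\text{ parents},\qquad |B|>\alpha.\tag{3}$$

Since $V'\subseteq B$, the last inequality holds whenever $|V'|>\alpha$.

## 3. Problem Statement and Solution Approach

The proof of [1, Theorem 1] rests on a *marking rule*: mark both members of a pair if, given all other attributes, they are dependent on $D$ and independent on $D'$. We first determine what this rule returns.

**Lemma 1.** *Every marked attribute belongs to $B$. Under (2), the marked set is exactly $B$.*

**Proof.** Let $G^\circ$ be the moral graph of $G-S$, and condition a pair on all other attributes. By (1), the pair is dependent on $D$ iff it is an edge of $G^\circ$ or lies in $B$. It is dependent on $D'$ iff it is an edge of $G^\circ$ or lies in $V_F$. This gives the first claim.

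Under (2), degrees in $G^\circ$ are at most $(\alpha-1)^2$. So each $X\in B$ has a non-neighbor $X'\ne X$ in $V'\setminus V_F$, and this pair is marked. □

Thus, "identifying all proxies" in [1] means returning the superset $B$. Returning exactly $V'$ is impossible in general, even under (2), by Theorem 5.

**Problem 1.** *Compute $B$ with few CI tests. Then remove as much of $B\setminus V'$ as possible without losing a proxy.*

The next lemma describes the effect of marginalization. Part 4 and the simpliciality of terminal attributes are essentially known [5,8,9].

**Lemma 2.** *Let $T\subseteq W\subseteq V$, and let $\partial T$ be the set of neighbors of $T$ in $M(W)$ that lie outside $T$.*

1. *$W$ has at most $|W|$ blocks. Two attributes are adjacent in $M(W)$ iff some block contains both.*
2. *If $X$ is terminal in $W$, then $N_W[X]$ is a block. In particular, $X$ is simplicial.*
3. *Every block of $W\setminus T$ is contained in $\partial T$ or in a block of $W$.*
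4. *On $W\setminus T$, the graphs $M(W)$ and $M(W\setminus T)$ differ only on pairs inside $\partial T$. If $T$ contains no terminal attribute of $W$, no edge inside $W\setminus T$ is lost.*
5. *The blocks of $V$ are $B$ (if nonempty) and the families of the non-proxies. If $B\subseteq W$, then $B$ is a clique of $M(W)$.*

**Proof.** *Part 1.* Let $X\in W$. Its parents outside $W$, if there are any, are pairwise adjacent in $G_W$. They therefore lie in one hidden component, whose boundary contains $X$ and its other parents. Assign this boundary to $X$. If there are no such parents, assign to $X$ its family. Following a directed path into $W$ shows that every hidden component contains a parent of a member of $W$. Hence every block is assigned to some attribute.

By (1), two attributes are adjacent in $M(W)$ iff $G_W$ has a path between them with no interior node in $W$. So blocks are cliques. Conversely, if such a path has an interior node, its ends share a boundary. If it is a single edge, its ends lie in the family of some $Y\in An(W)$. They then lie in the block assigned to $Y$ if $Y\in W$, and in the boundary of the component of $Y$ otherwise.

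*Part 2.* A terminal $X$ has no child in $An(W)$, so its neighbors in $G_W$ are its parents. Hence $N_W[X]$ is the block assigned to $X$.

*Part 3.* A family contained in $W\setminus T$ is a block of $W$. Since $G_{W\setminus T}$ is a subgraph of $G_W$, each hidden component of $W\setminus T$ lies in a component $C$ of $G_W-(W\setminus T)$. Its boundary consists of neighbors of $C$. If $C$ avoids $T$, then $C$ is a hidden component of $W$. Otherwise, start at any neighbor $X\in W\setminus T$ of $C$ and walk inside $C$ until $T$ is first reached. This path shows that $X\in\partial T$.

*Part 4.* Let $X,X'\in W\setminus T$ with $X\notin\partial T$, and put $R=W\setminus(T\cup\{X,X'\})$. Intersection gives $X\perp T\mid R\cup\{X'\}$. Given this, each of $X\perp X'\mid R\cup T$ and $X\perp X'\mid R$ implies $X\perp T\cup\{X'\}\mid R$, by intersection and contraction respectively. That statement implies both, by weak union and decomposition. This proves the first claim. If $T$ contains no terminal attribute, then $G_{W\setminus T}=G_W$, so every connecting path survives.

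*Part 5.* The only possible hidden component of $V$ is $\{S\}$. Whenever $B\subseteq W$, the neighbors of $S$ in $G_W$ are exactly $B$. □

To *eliminate* $T$ means to delete it from $W$ and retest the pairs inside $\partial T$. By Part 4, this yields the new graph $M(W)$.

### 3.1. Simple Algorithm

Algorithm 1 runs the classical minimum-degree rule [5,6] and reads $B$ from its history.

**Algorithm 1** (Blanket identification).

1. Set $W=V$ and compute $M(V)$.
2. While $W\ne\emptyset$, choose $X$ minimizing $|N_W[X]|$, record $N_W[X]$, and eliminate $X$.
3. Among the records of maximum size, return the last.

**Lemma 3.** *If (3) holds for some $\alpha$, Algorithm 1 returns $B$.*

**Proof.** We claim that, throughout the run,

$$\text{every block of }W\text{ equals }B\text{ or has fewer than }w\text{ members.}\tag{4}$$

This holds initially by Lemma 2(5). Under (4), a terminal attribute has a closed neighborhood of size at most $w$. The chosen $X$ therefore has $|N_W(X)|<w$, and Lemma 2(3) preserves (4). In particular, every record has size at most $w$.

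When the first member $X$ of $B$ is eliminated, $B$ is still a clique. Thus $N_W[X]\supseteq B$, and the record equals $B$. Afterwards $B\not\subseteq W$, so every block has fewer than $w$ members. By Lemma 2(2), so does every later record. □

### 3.2. Efficient Implementation

One elimination in Algorithm 1 can cost about $w^2/2$ tests. Given $\alpha$, we can avoid the expensive ones. Call $K$ a *candidate* if $K=N_W[X]$ for a simplicial $X$, and put $T_K=\{X:N_W[X]=K\}$. Then $\partial T_K=K\setminus T_K$.

**Algorithm 2** (Blanket identification, given $\alpha$). Set $W=V$ and $Q=\emptyset$, and compute $M(V)$. While $W\neq\emptyset$, apply the first applicable rule. If $W$ becomes empty, return $Q$.

1. If some $X$ has $|N_W[X]|\le\alpha$, eliminate $X$.
2. If some candidate $K$ has $|K\setminus T_K|\le\alpha$, set $Q=K$ and eliminate $T_K$.
3. For each candidate $K$ and each $X\in K\setminus T_K$, test $X$ against $\alpha$ other members of $K\setminus T_K$. In each test, condition on the rest of $W\setminus T_K$. Return $K$ as soon as a test reports independence.

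**Lemma 4.** *Suppose that all blocks of $V$ other than $B$ have at most $\alpha$ members. Algorithm 2 returns $B$ if $|B|>\alpha$, and $\emptyset$ otherwise. It uses at most $\binom n2+2n\alpha^2$ tests.*

**Proof.** Call a set *small* if it has at most $\alpha$ members. Rules 1 and 2 eliminate only sets $T$ for which $\partial T$ is small. By Lemma 2(3), every block is therefore always small or contained in $B$. Once all blocks are small, Lemma 2(2) shows that Rule 1 applies until $W$ is empty. This settles the case $|B|\le\alpha$.

Let $|B|>\alpha$. While $B\subseteq W$, Rule 1 removes no member of $B$. Suppose that $B\subseteq W$ and Rule 1 does not apply. For a terminal $X$, the block $N_W[X]$ is not small, so it lies in $B$. Since $B$ is a clique, $N_W[X]=B$. Thus $B$ is a candidate, and $T_B$ contains every terminal attribute. Every simplicial member of $B$ then lies in $T_B$, so $T_K\cap B=\emptyset$ for all candidates $K\ne B$.

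*Rule 2.* If it selects $K\ne B$, then $B\subseteq W$ persists. If it selects $B$, all blocks become small because $B\setminus T_B$ is small. Rule 1 then empties $W$, and the output is $B$.

*Rule 3.* In the remaining case, the algorithm reaches Rule 3 with $B\subseteq W$. For $K\ne B$, the set $T_K$ contains no terminal attribute. By Lemma 2(4), all tests for $K$ report dependence.

For $K=B$, let $X$ be terminal in the nonempty set $W'=W\setminus T_B$. By Lemma 2(2,3), $N_{W'}[X]$ is small or contained in $B$. If $X\notin B$, then $N_{W'}[X]=N_W[X]$, which is neither. Hence $X\in B\setminus T_B$. So $X$ has a neighbor outside $B$ in $M(W)$, and it keeps that neighbor in $M(W')$ by Lemma 2(4). Therefore $N_{W'}[X]$ is small, and one of the $\alpha$ tests for $X$ reports independence.

*Number of tests.* At Rule 3, choose $t_K\in T_K$ for each candidate $K\ne B$. These attributes are pairwise non-adjacent, so no block contains two of them. Each $K$ is the union of the blocks containing $t_K$, and these are small because $t_K\notin B$. Lemma 2(1) gives $\sum_{K\ne B}|K|\le n\alpha$. The initial graph, the eliminations and Rule 3 together cost at most

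$$\binom n2+n\binom\alpha2+\alpha(n\alpha+n)\le\binom n2+2n\alpha^2.\qquad\square$$

### 3.3. Randomized Implementation

To remove the dependence on $\alpha$, we maintain only a supergraph $H$ of $M(W)$. To *probe* an edge is to test its ends given the rest of $W$, deleting the edge from $H$ if they are independent. Given a threshold $\tau$, the *excess* of $X$ is $e(X)=|N_H[X]|-\tau$.

**Algorithm 3** (Randomized blanket identification). Start with $W=V$, the complete graph $H$, and $\tau=1$. Repeat the following two steps until $W$ is empty, then return the last record.

1. Perform the following checks until none is due.
   - (a) Suppose $X$ is not simplicial in $H$ and has not passed this check in the current iteration. Choose two non-adjacent neighbors of $X$ in $H$ and probe their edges to $X$. It passes if both edges survive.
   - (b) Suppose $e(X)\ge0$ and $X$ has never undergone this check at its current excess. Draw $\lceil 3n\ln n/\max(1,e(X))\rceil$ edges of $H$ at $X$ independently and uniformly, if there are any, and probe them.
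2. If a simplicial node of $H$ has negative excess, delete it from $W$ and $H$. Otherwise, if a simplicial node $X$ has zero excess, record $N_H[X]$ and delete $X$. Otherwise, increase $\tau$ by one.

**Lemma 5.** *Algorithm 3 uses $O(n^2\log^2n)$ tests. If (3) holds for some $\alpha$, it returns $B$ with probability at least $1-1/n$.*

**Proof.** Only nodes that are simplicial in $H$ are deleted, so Lemma 2(4) preserves $M(W)\subseteq H$. A terminal attribute cannot pass check (a), by Lemma 2(2). It is therefore simplicial in $H$ after Step 1. Hence $\tau\le n$, and there are at most $2n$ iterations.

Check (a) is passed at most $2n^2$ times, and each other execution deletes an edge. Check (b) costs at most

$$n\sum_{e=0}^{n-1}\left(1+\frac{3n\ln n}{\max(1,e)}\right)=O(n^2\log^2n).$$

Say that an execution of (b) *errs* if at least $\max(1,e(X))$ edges of $H$ at $X$ are absent from $M(W)$ but none of them is drawn. Given the past, this has probability at most $n^{-3}$. There are at most $n^2$ executions, so with probability at least $1-1/n$ none errs. Assume this.

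Consider $X$ with $e(X)\ge0$ after Step 1. Excesses never increase, so the latest check (b) of $X$ deleted nothing, and neither $\tau$ nor $N_H[X]$ has changed since. By Lemma 2(4), $N_W[X]$ has not changed either. So fewer than $\max(1,e(X))$ edges of $H$ at $X$ are absent from $M(W)$. It follows that, for all $X\in W$,

$$|N_W[X]|\le\tau\ \Rightarrow\ e(X)\le0,\qquad |N_W[X]|<\tau\ \Rightarrow\ e(X)<0.\tag{5}$$

While $\tau\le w$, every deleted $X$ has $|N_W(X)|<w$, so (4) persists. If $\tau=w$, then (4) and (5), applied to a terminal attribute, show that $\tau$ is not increased. Hence $\tau\le w$ always.

The first member $X$ of $B$ to be deleted satisfies $B\subseteq N_H[X]$ and $|N_H[X]|\le\tau\le w$. So $\tau=w$ and $B$ is recorded. Afterwards, terminal attributes have negative excess by (4) and (5), and nothing more is recorded. □

### 3.4. Time Complexity

**Theorem 1.** *Suppose that every non-proxy has fewer than $\alpha$ parents and that $|V'|>\alpha$, or more generally $|B|>\alpha$. Then $B$ can be computed in polynomial time from tests on $D$ alone:*

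1. *deterministically, given $\alpha$, with at most $\binom n2+2n\alpha^2$ tests;*
2. *with probability at least $1-1/n$, without knowing $\alpha$, with $O(n^2\log^2n)$ tests;*
3. *deterministically, without knowing $\alpha$, with at most $n^3/6$ tests.*

**Proof.** Part 1 follows from Lemmas 2(5) and 4, and Part 2 from Lemma 5. Part 3 follows from Lemma 3 and $\sum_{m\le n}\binom m2\le n^3/6$. All graph operations take polynomial time. □

**Remark 1.** Hypothesis (2) implies (3) and $\alpha^2<n$. Part 1 then uses at most $5n^2/2$ tests, which recovers the guarantee of [1]. If complaints are available, the quadratic bound under (2) can also be kept without knowing $\alpha$. First run the marking rule. If the marked set is nonempty and no other attribute is adjacent to all of it in $M(V)$, it equals $B$, by Lemmas 1 and 2(5). This always happens under (2), since attributes outside $B$ have at most $(\alpha-1)^2$ neighbors. Otherwise, use Part 2 or 3.

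**Remark 2** (Other hidden variables). Suppose $G$ has further unobserved nodes. Let $C$ be the hidden component of $V$ containing $S$, and redefine $B\supseteq V'$ as its boundary. The conclusions of Theorem 1 hold provided $|B|>\alpha$ and all other blocks of $V$ have at most $\alpha$ members.

Indeed, Parts 1–4 of Lemma 2 hold for any set of hidden nodes, so we need only check that $B$ is a clique of $M(W)$ when $B\subseteq W$. We have $C\subseteq An(B)$, and every edge of $G_V$ incident with $C$ comes from the family of a node in $C\cup B$. All these edges therefore survive in $G_W$.

**Erdős–Rényi graphs.** Order the attributes and include each forward edge independently with probability $p$. Independently, let $V'$ be a uniformly random set of $k$ attributes. Theorem 2 of [1] concerns $p=o(n^{-1/2})$. The following result covers denser graphs, although $B$ may be a large part of $V$ when $kp$ is large.

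**Theorem 2.** *If $np/\ln n\to\infty$, $p\le3/4$ and $k\to\infty$, then Theorem 1 applies with $\alpha=\lceil1.1np\rceil$, with probability tending to one.*

**Proof.** By Chernoff's inequality, some in-degree reaches $\alpha$ with probability at most $ne^{-np/300}\to0$. With probability tending to one, two proxies lie in the last $\lfloor n/20\rfloor$ positions. Each of the at least $0.95n$ earlier attributes is, independently, a parent of one of these two with probability $2p-p^2\ge1.25p$. The expected number of such parents exceeds $1.18np$. Hence $|B|\ge1.15np>\alpha$ with probability tending to one. □

### 3.5. Removing the Parents of the Proxies

Call $A\subseteq V$ *ancestral* if $Pa(A)\subseteq A$. For such a set, put $B_A=(V'\cap A)\cup Pa(V'\cap A)$. No member of $A\setminus B_A$ is a proxy, and Algorithm 2 can compute $B_A$ when it is large.

**Algorithm 4** (Pruning). Compute $B$ and set $Q=B$. Enumerate all distinct $X,U\in B$ and all $Z\subseteq N_V(X)\setminus\{U\}$ with $|Z|\le3\alpha$. Whenever $X\perp U\mid Z$, do the following.

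1. Add attributes to $Z$ one at a time, as long as some addition preserves this independence.
2. Run Algorithm 2 on $A=Z\cup\{X,U\}$. If it returns $K\neq\emptyset$, remove $A\setminus K$ from $Q$.

At the end, return $Q$.

**Theorem 3.** *Suppose that $|Pa(X)|<\alpha$ for all $X\in V$ and that $|B|>\alpha$. Let $b=\max_{X\in B}|N_V[X]|$. Algorithm 4 uses $O(b^{3\alpha+2}(n^2+n\alpha^2))$ tests and returns $Q$ with*

$$V'\subseteq Q\subseteq B,\qquad |Q\setminus V'|\le2\alpha-2.$$

*Moreover, $Q=V'$ if, for each non-proxy $X$, more than $\alpha$ proxies have neither $X$ as a parent nor another proxy as an ancestor.*

**Proof.** There are at most $b^{3\alpha+2}$ triples, and Step 1 costs at most $n^2$ tests for each. Lemma 4 gives the stated count.

Each set $A$ is ancestral. Otherwise, adding a missing parent to $Z$ would leave the moral graph in (1) unchanged and so preserve the independence. Tests inside $A$ are therefore those of the DAG induced on $A\cup\{S\}$. By Lemma 4, Algorithm 2 returns $B_A$ if $|B_A|>\alpha$ and $\emptyset$ otherwise. So no proxy is removed.

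Fix any topological order of $V$. Let $A_0$ be the shortest prefix for which $R=B_{A_0}$ has more than $\alpha$ members. The last attribute $U_0$ of $A_0$ is a proxy. Each proxy contributes at most $\alpha$ members to $R$, so $|R|\le2\alpha$ and $R$ contains at least two proxies. It now suffices to show that every $X\in B\setminus(V'\cup R)$ is removed.

- If $X\in A_0$, take $U=U_0$ and $Z=R\setminus\{U_0\}$. In $G_{A_0}$, this set separates $\{U_0,S\}$ from all other nodes. Hence $X\perp U\mid Z$.
- If $X\notin A_0$, take $U\in R\setminus Pa(X)$ and $Z=(R\cup Pa(X))\setminus\{U\}$. The set $R$ contains no descendant of $X$. The local Markov property and weak union give $X\perp U\mid Z$.

In both cases the triple is enumerated, and the resulting $A$ contains $R\cup\{X\}$. Then $B_A\supseteq R$, so $|B_A|>\alpha$ and $U\in B_A$. Since $B_A$ is a clique of $M(A)$ and $X$ is not adjacent to $U$, we have $X\notin B_A$. So $X$ is removed.

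For the last claim, fix a non-proxy $X$. Choose an order that begins with the stated proxies and their ancestors. Then $X\notin R$, so $X\notin Q$. □

If all degrees are below $\alpha$, then $b\le\alpha|V'|+\alpha^2$. The count is thus $O(n^2)$ when the degrees and the number of proxies are bounded.

## 4. Lower Bounds

In this section, algorithms see the data only through CI tests, which they may run on both $D$ and $D'$. Note that if $V_F=V$, every test on $D'$ reports dependence.

### 4.1. The Threshold and the Number of Tests

**Theorem 4.**

1. *Let $\alpha$ divide $n$. There are $n/\alpha$ models, with degrees below $\alpha$ in $G-S$ and $|V'\setminus V_F|=|B|=\alpha$, that agree on all tests and whose proxy sets partition $V$. On these models, only the output $V$ is guaranteed to contain all proxies.*
2. *Let $\alpha\le n/3$. A deterministic algorithm that returns a set between $V'$ and $B$ on all models satisfying (3) needs $\Omega(n^2/\alpha+n\alpha^2)$ tests in the worst case, even if it is given $\alpha$.*

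**Proof.** *Part 1.* Take disjoint complete DAGs on $\alpha$ attributes each. Let $V_F=\emptyset$, and let any one of the DAGs form $V'$. On either dataset, a test reports dependence iff its ends lie in the same DAG.

*Part 2, first term.* Let $G-S$ have no edges, and let $V_F=\emptyset$ and $|V'|=\alpha+1$. The output must then be $V'$. An adversary answers "independent" to all $q$ tests. By Turán's theorem, some set of at least $n^2/(2q+n)$ attributes contains no tested pair. If it has $\alpha+2$ members, two choices of $V'$ fit the answers. Hence $q>n(n-\alpha-2)/(2\alpha+4)$. This also gives the second term when $\alpha<10$.

*Part 2, second term.* Let $s=\lfloor\alpha/10\rfloor\ge1$ and $V_F=V$. Form $g=\lfloor n/(\alpha+s)\rfloor\ge2$ disjoint gadgets of $\alpha+s$ attributes each, leaving the other attributes isolated.

Each gadget is ordered. It begins with two known sets $L_0,L_1$ of size $2s$, followed by the remaining set $U$ in a hidden order. For $1\le j\le s$, let $x_j$ be the attribute in position $\alpha+j$. Let $U_j$ be the part of $U$ up to and including $x_j$, so that $|U_j|=\alpha+j-4s>6s$.

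Choose sets $A_j\subseteq L_{j\bmod2}$ of size $j$. Include every forward edge except those from $A_j$ to $x_j$. All attributes have fewer than $\alpha$ parents in $V$. In exactly one gadget, make the first $\alpha+1$ attributes proxies. Then $B=V'$, and (3) holds.

Attributes in different gadgets are always independent. Consider a test with both ends in a gadget without proxies, and let $Z$ be the part of its conditioning set in that gadget. We claim that it reports independence iff, for some $j$,

$$\text{its ends are }x_j\text{ and some }a\in A_j,\quad\text{and}\quad Pa(x_j)\subseteq Z\subseteq\{\text{predecessors of }x_j\}.\tag{6}$$

To see this, take the last attribute of the gadget that the test mentions. If its position is at most $\alpha$, the relevant moral graph is complete. If it is $x_j$, all its predecessors are its ancestors. For $i<j$, the attributes $x_i$ and $a\in A_i$ have the common child $x_{i+1}$. So the moral graph lacks only the edges between $x_j$ and $A_j$, which proves the claim. In the gadget with proxies, exactly the independences with $j=1$ disappear.

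Say that a test has *level $j$* if its ends are some $x\in U$ and some $a\in L_{j\bmod 2}$, and $Y=(Z\cap U)\cup\{x\}$ has $|U_j|$ members. A test has at most one level, and (6) requires level $j$ and $Y=U_j$.

In each gadget, the adversary runs stages $j=s,\dots,1$. In stage $j$, it has fixed $x_i$ and $A_i$ for $i>j$, and hence $U_j$. It answers "dependent" to tests of level at most $j$. All other answers are already determined by (6). Call a past test of level at most $j$ *live* if $Y\subseteq U_j$. The stage ends when $4s^2$ tests are live. At that point:

- Each live test of level below $j$ has $|U_j\setminus Y|<s$. So fewer than $2s$ members of $U_j$ lie outside $Y$ for more than $2s^2$ of these tests.
- Fewer than $4s$ members of $U_j$ are an end of more than $s$ live tests of level $j$.

Since $|U_j|>6s$, the adversary can choose $x_j$ of neither kind. It chooses $A_j$ among the at least $s$ members of $L_{j\bmod2}$ that no live test of level $j$ pairs with $x_j$. All its answers at level $j$ are then correct, and at most $2s^2$ tests remain live. Every stage thus takes at least $2s^2$ new tests. The same choices are possible if a stage is ended early.

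After fewer than $2s^3(g-1)$ tests, two gadgets are unfinished. Complete all gadgets by ending their stages early. Neither of the two has reported an independence at level 1, so either could hold the proxies. Their blankets are disjoint, so no output is correct for both. Finally, $2s^3(g-1)=\Omega(n\alpha^2)$. □

Algorithm 2 is therefore optimal among deterministic algorithms, up to a constant factor, for bounded $\alpha$ and for $\sqrt n\le\alpha\le n/3$. At $\alpha=\lfloor n/3\rfloor$, randomization reduces the cost from $\Theta(n^3)$ to $O(n^2\log^2n)$.

### 4.2. False Positives

**Theorem 5.** *Consider algorithms whose output contains $V'$ on every model with $|B|>\alpha$ and $|Pa(X)|<\alpha$ for all $X\in V$.*

1. *For $\alpha\ge2$, every such algorithm returns at least $2\alpha-3$ non-proxies on some models with arbitrarily many proxies. Exact recovery of $V'$ is also impossible under (2).*
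2. *Fix $\alpha\ge3$ and $c\ge0$. If such an algorithm is deterministic and never returns more than $c$ non-proxies, it needs $\Omega(n^{\alpha+1})$ tests.*

**Proof.** *Part 1.* Put $d=\alpha-1$ and $V_F=\emptyset$. Take a complete DAG on a set $C$ of $d$ attributes, and attributes $Y_1,\dots,Y_d$, each with parent set $C$. Add a path $U_1\to\dots\to U_k$ with $k\ge2$ and $Pa(U_1)=\{Y_1,\dots,Y_d\}$. Let $V'$ consist of the path, any one $Y_i$, and either all or none of $C$.

These models agree on $D'$, since they share $G-S$. On $D$, a test mentioning some $U_j$ reports dependence, because $S$ is adjacent to every attribute in the relevant moral graph. Any other test reports independence iff its ends are two of the $Y_i$ and it conditions on all of $C$. So the models agree on $D$ as well.

Every attribute is a proxy in one of the models, so the output must be $V$. This output contains $2d-1=2\alpha-3$ non-proxies when $C\cap V'=\emptyset$. For $d=1$ and $k\ge16$, the models satisfy (2) with parameter 4.

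*Part 2.* Put $m=c+1$ and $V_F=V$. Let $C$ consist of $\alpha-1$ proxies with no parents in $V$. Let $Y_1,\dots,Y_m$ be non-proxies, each with parent set $C$. The remaining attributes form a path of proxies $U_1\to U_2\to\cdots$, with additional edges $Y_i\to U_i$ for $i\le m$. Call $C\cup\{Y_1,\dots,Y_m,U_1,\dots,U_{m-1}\}$ the *core*. Its size $h$ does not depend on $n$.

A test that mentions an attribute outside the core reports dependence, since $S$ is then adjacent to every attribute in the moral graph. A test that reports independence has some $Y_i$ as an end. It must also condition on all of $C$, because each member of $C$ is adjacent to every $Y_j$ and is joined through $S$ to every other proxy. So it mentions at least $\alpha+1$ attributes, all in the core. Under a uniformly random labeling, a fixed test therefore reports independence with probability at most $(h/n)^{\alpha+1}$.

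Now run the algorithm on the model with $V'=V_F=V$ and no edges among the attributes. All answers are "dependent", and the output is $V$. If it uses fewer than $(n/h)^{\alpha+1}$ tests, some labeling of the model above gives the same answers. There, the output contains $c+1$ non-proxies. □

Thus the error bound in Theorem 3 is within one of optimal, and an exponent linear in $\alpha$ is necessary for its test count.

## 5. Related Work

The closest result is [1, Theorem 1], and we know of no later improvement of it. The same authors study fair feature selection when the protected attribute is observed [16]. Other methods seek fairness without demographic data through robust training, without locating proxies [17,18].

Elidan et al. [12] proposed near-cliques as a heuristic signature of hidden variables. Identifiability results for hidden causes are known under Gaussian assumptions [13,14], and graph recovery is possible under a confounder with a known number of states [15]. Our results use only CI answers.

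Minimum-degree elimination comes from sparse matrix factorization, and our hidden components are analogous to the elements of its quotient graphs [6]. Solus et al. [7] use the rule to initialize a search over causal orders. Squires et al. [5] study the graphs $M(W)$ and evaluate the elimination order of Algorithm 1 as a heuristic. What we add is the invariant (4), the recovery of a hidden variable's blanket from it, and the implementations with few tests.

Recursive discovery algorithms [8,9] also sort attributes by blanket size and update blankets locally, but they certify each removal by a search over subsets. The bound in [9] is exponential in a parameter that is at least $|V'|-1$ when no proxy is an ancestor of another. Even without hidden variables, learning the whole essential graph takes a number of tests exponential in its largest undirected clique [10]. Hiding a few independences in a nearly complete DAG, as we do in Section 4, is a standard device in such lower bounds [8,10,11].

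## 6. Conclusions

With in-degrees below $\alpha$, the proxies of an unobserved protected attribute can be located as soon as there are $\alpha+1$ of them, and $\alpha$ do not suffice. Nearly quadratically many tests on the training data are enough for every $\alpha$. Complaints can still help on particular graphs below the threshold, and in judging whether the hidden cause found is in fact a protected attribute.

Our guarantees assume exact tests with possibly large conditioning sets, and we have not evaluated them empirically. Finite-sample guarantees remain open, as does the exact deterministic complexity for $1\ll\alpha\ll\sqrt n$.
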